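\documentclass[11pt]{llncs}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\Pol}{\mathcal P}
\newcommand{\F}{\mathbb F}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\pkh}{\mathrm{par}}
\newcommand{\enc}{\mathrm{enc}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{On Relaxed Security Levels in the Secret~Protection~Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Indicator-SPP asks for a cheapest set of protected events such that every execution reaching a secret state collects a prescribed clearance, with each event counted once. We study which fraction of this clearance can be guaranteed by a polynomial-time algorithm that may call an integer linear programming (ILP) solver for free. Suppose that the system has $n$ states and that no protectable event labels more than $f$ transitions. Counting events with repetition gives the fraction $1/f$ at no more than the optimal cost. We prove that this fraction is a sharp threshold: for all fixed $f\ge2$ and $1/f<\rho\le1$, guaranteeing the fraction $\rho$ is $\Sigma_2^P$-hard, even if the optimal cost may be exceeded by a small constant times $\log n$. This holds for acyclic deterministic automata with one secret state, unit costs, and unit clearances. We also show that the logarithmic factor is best possible up to squaring: polynomially many ILP calls give the fraction $1-\epsilon$ at $O(f\epsilon^{-1}\log^2 n)$ times the optimal cost.
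\end{abstract}

\section{Introduction}
The \emph{secret protection problem} (SPP) concerns the placement of security checks in a system modeled by a finite automaton~\cite{MatsuiC19,MaC22,MaJC24}. The designer pays for each event that is protected, and a user gains clearance by executing protected events. The task is to spend as little as possible while making sure that no secret state is reached with a clearance below its security level.

Masopust and Ve\v{c}e\v{r}a~\cite{MV25} distinguish two ways of counting clearance. In Parikh-SPP every occurrence of a protected event counts. In Indicator-SPP, as in multi-factor authentication, only the first one does. They prove that the decision version of the former is NP-complete and solve large instances by integer linear programming (ILP). For the latter, they prove $\Sigma_2^P$-completeness and leave open whether it can be solved efficiently in practice. The framework has since been extended to Petri nets~\cite{HMV25}.

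Their $\Sigma_2^P$-hardness proof separates clearance $r+1$ from clearance $r$, relies on an exact budget, and lets an event label arbitrarily many transitions. It therefore says little to a designer who accepts a somewhat lower level or a somewhat higher cost. Such a designer has an obvious option. If no protectable event labels more than $f$ transitions, then an optimal policy for Parikh-SPP achieves a fraction $1/f$ of every level, and its cost is at most the optimum of Indicator-SPP. This leads to our question: \emph{Can any use of an ILP solver guarantee more than the fraction $1/f$?}

We show that it cannot at any constant multiple of the optimal cost, unless the polynomial-time hierarchy collapses. For all fixed $f\ge2$ and $1/f<\rho\le1$, it is $\Sigma_2^P$-hard to distinguish $n$-state systems that can be fully protected with a budget $W$ from those in which even the fraction $\rho$ costs $\Omega(W\log n)$. The systems are acyclic and deterministic, with one secret state and all costs and clearances equal to one. On such systems, the fraction $1/f$ is attainable at $f$ times the optimal cost in polynomial time. The complexity thus jumps by two levels of the hierarchy at $\rho=1/f$. The same proof determines the threshold for every nondecreasing concave way of counting repetitions.

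The logarithmic factor cannot be raised much. We give a deterministic algorithm that uses polynomially many ILP calls and attains the fraction $1-\epsilon$ at $O(f\epsilon^{-1}\log^2n)$ times the optimal cost, for arbitrary costs and clearances. Table~\ref{tab:results} summarizes the results.

\begin{table}
\centering
\caption{The factor by which the cost exceeds the optimum when a fraction $\rho$ of every level is required, for fixed $f\ge2$ and $\rho$. The lower bounds assume that the polynomial-time hierarchy does not collapse.}
\label{tab:results}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Fraction & Polynomial time & Polynomial time with ILP calls\\
\midrule
$\rho\le 1/f$ & at most $f$ (unit clearances) & at most $1$\\
$1/f<\rho<1$ & unbounded (costs $0$ and $1$) & $\Omega(\log n)$ and $O(\log^2 n)$\\
\bottomrule
\end{tabular}
\end{table}

We know of no earlier result on relaxed levels for Indicator-SPP, but the proofs draw on several lines of work. Evaluating a fixed policy is a minimum label path problem, studied by Hassin et al.~\cite{HMS07}, and we amplify a gap by the substitution technique that is customary for such problems. Encoding an existential witness so that a small set is consistent with few codewords is the approach of Umans~\cite{Umans99} to $\Sigma_2^P$-hardness of approximation. Dick and Umans~\cite{DU09} match a bound of this kind by an algorithm with an NP oracle, and Haviv et al.~\cite{HRT07} prove constant gaps for second-level satisfiability with bounded occurrences. Our main difficulty is that many branches of the automaton must share the cost of protection, although events can hardly be reused. We overcome it by adapting the directed flow-cut gap construction of Chuzhoy and Khanna~\cite{CK09}.

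\section{Preliminaries}
We write $[q]=\{1,\dots,q\}$ and $\log=\log_2$. The average of a real function $g$ over its finite domain is $\avg g$. The \emph{density} of a subset $U$ of a finite set $X$ is $|U|/|X|$.

An automaton is a tuple $\A=(Q,\Sigma,\delta,I,S)$ of states, events, a possibly nondeterministic transition function, initial states, and secret states, where $I\cap S=\emptyset$. Throughout, $n=|Q|$. A \emph{path} is a sequence of consecutive transitions, and it is \emph{simple} if it repeats no state. The number of occurrences of an event $a$ on a path $\pi$ is $|\pi|_a$.

We model an ILP solver as an NP oracle. A polynomial-time algorithm with this oracle can also find witnesses for NP statements. If it solves a $\Sigma_2^P$-hard problem, then $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$ and the hierarchy collapses. Our reduction starts from the $\Sigma_2^P$-complete problem~\cite{Stockmeyer76} of deciding whether a formula
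\begin{equation}\label{eq:qbf}
\exists\x\in\{0,1\}^k\ \forall\y\in\{0,1\}^k\ \varphi(\x,\y)
\end{equation}
is true. By adding unused variables, we assume that $\varphi$ has length at most $k$ and that $k$ exceeds any constant we need.

We use three published tools. There are a constant $\beta\in(0,1]$ and a finite alphabet $\Gamma\supseteq\{0,1\}$ for which the following statements hold.
\begin{description}
\item[Binary codes~\cite{Justesen72}.] For every message length, there is a binary code, encodable in polynomial time, in which distinct codewords differ in at least a fraction $\beta$ of the positions.

\item[Polynomial reconstruction~\cite{GS99}.] Let $\F$ be a finite field and $Z\subseteq\F^2$. The polynomials of degree at most $k$ whose graphs contain more than $2\sqrt{k|Z|}$ points of $Z$ can be listed in deterministic time polynomial in $k$ and $|\F|$.

\item[Assignment testers~\cite{Dinur07}.] A Boolean circuit can be transformed in polynomial time into a nonempty list of constraints on two variables each. The variables are the Boolean inputs of the circuit and auxiliary variables over $\Gamma$. Every satisfying input extends to an assignment that satisfies all constraints. For every $\Delta\in[0,1]$, an assignment that differs from each satisfying input in at least a fraction $\Delta$ of the inputs violates at least a fraction $\beta\Delta$ of the constraints. See also~\cite{BGHSV06,DR06,GM07}.
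\end{description}

\section{The Relaxed Secret Protection Problem}
We follow the formulation of~\cite{MV25}. An instance consists of an automaton $\A$, a set $\Sigma_p\subseteq\Sigma$ of protectable events, security levels $\ell\colon S\to\mathbb N$, clearances $\gamma\colon\Sigma_p\to\mathbb N$, and costs $c\colon\Sigma_p\to\mathbb Q_{\ge0}$. It is \emph{uniform} if $\gamma\equiv1$. It has \emph{frequency} $f$ if every protectable event labels at most $f$ transitions.

A \emph{policy} is a set $\Pol\subseteq\Sigma_p$, and its cost is $C(\Pol)=\sum_{a\in\Pol}c(a)$. The Parikh clearance and the indicator clearance of a path $\pi$ are
\[
\pkh_\Pol(\pi)=\sum_{a\in\Pol}\gamma(a)\,|\pi|_a
\qquad\text{and}\qquad
\ind_\Pol(\pi)=\sum_{a\in\Pol}\gamma(a)\min\{1,|\pi|_a\}\,.
\]
The policy is \emph{$\rho$-valid} if $\ind_\Pol(\pi)\ge\rho\,\ell(s)$ for every path $\pi$ from an initial state to a secret state $s$. It is \emph{Parikh-valid} if $\pkh_\Pol(\pi)\ge\ell(s)$ for all these paths. In both cases it suffices to consider simple paths. Indicator-SPP and Parikh-SPP ask for a cheapest $1$-valid and a cheapest Parikh-valid policy, respectively. We call an instance \emph{solvable} if it has a $1$-valid policy, and denote the least cost of such a policy by $\OPT$.

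\begin{definition}[Relaxed Indicator-SPP]
A \emph{$(\rho,\alpha)$-solution} of a solvable instance is a $\rho$-valid policy of cost at most $\alpha\cdot\OPT$.
\end{definition}

\begin{definition}[Gap version]
In \emph{$(\rho,\alpha)$-Gap-SPP}, we are given a solvable instance and a budget $W$. We must accept if $\OPT\le W$, and reject if every $\rho$-valid policy costs more than $\alpha W$.
\end{definition}

Comparing the cost of a $(\rho,\alpha)$-solution with $\alpha W$ solves the gap version. We first record the two simple ways to reach $\rho=1/f$. The second is the standard threshold rounding for hurdle problems, see~\cite{DGPW11}.

\begin{proposition}\label{prop:easy}
Consider a solvable instance of frequency $f$. Every optimal policy for Parikh-SPP is a $(1/f,1)$-solution, and one can be found in polynomial time with an NP oracle. If the instance is uniform, a $(1/f,f)$-solution can be found in polynomial time without an oracle.
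\end{proposition}
\begin{proof}
Every simple path satisfies
\begin{equation}\label{eq:sandwich}
\ind_\Pol(\pi)\le\pkh_\Pol(\pi)\le f\cdot\ind_\Pol(\pi)\,.
\end{equation}
Hence $1$-valid policies are Parikh-valid, and Parikh-valid policies are $1/f$-valid. Parikh-validity is checked by computing shortest paths, so binary search with the oracle finds an optimal policy.

For a uniform instance, delete the unreachable states and solve the following linear program. It assigns lengths $x_a\in[0,1]$ to the protectable events and length zero to the others. It minimizes $\sum_a c(a)x_a$ subject to every $s\in S$ having distance $d(s)\ge\ell(s)$ from $I$. Written with state potentials, the program has polynomial size, and its value is at most $\OPT$.

Choose $\theta\in[0,1)$ uniformly, and mark a transition $(u,a,v)$ if $d(u)\le\theta+j<d(v)$ for some integer $j\ge0$. Since $d(v)-d(u)\le x_a\le1$, this happens with probability at most $x_a$ and for at most one $j$. A path from $I$ to $s$ has a marked transition for every $j<\ell(s)$. The events of the marked transitions thus form a Parikh-valid policy of expected cost at most $f\cdot\OPT$. Trying the fractional parts of the distances as values of $\theta$ covers all outcomes.
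\qed
\end{proof}

\begin{example}
Let $f\ge2$, and let $\A$ be a single path labeled $a^fb_1\cdots b_{f-1}$ that ends in a secret state of level $f$. All events are protectable, with cost and clearance one. The only $1$-valid policy contains all $f$ events. The optimal policy for Parikh-SPP is $\{a\}$, and it attains exactly the fraction $1/f$.
\hfill$\diamond$
\end{example}

\section{Complexity of Relaxed Indicator-SPP}
We now show that the loss in the example is unavoidable. The automaton of our reduction consists of $f$ consecutive parts that share a set of events. If formula~\eqref{eq:qbf} is true, a cheap policy forces the user to execute almost disjoint sets of shared events in the $f$ parts. If it is false, then even a much more expensive policy lets the user execute almost the same shared events $f$ times.

A \emph{module} is an acyclic directed multigraph whose transitions either carry an event or are \emph{free}. If it has one entry and one exit, a path between them is a \emph{crossing}. Such modules are composed in series or in parallel, or substituted for a transition, by joining disjoint copies with free transitions. An empty series composition is a free transition, and an empty parallel composition has no crossing. A module has \emph{$q$ pools} if each of its events labels exactly one transition and the events are partitioned into $q$ nonempty classes of equal size, indexed by $[q]$.

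For a prime $p$ and $b,e\in\F_p$, let $\Lambda(b,e)=\{(z_1,z_2)\in\F_p^2\mid z_2=bz_1+e\}$. The lines of a fixed slope $b$ partition the plane. The first lemma is the classical counting argument for planar Kakeya sets~\cite{Wolff99}.

\begin{lemma}\label{lem:lines}
Every $g\colon\F_p^2\to\mathbb R_{\ge0}$ satisfies
$\displaystyle\avg_{b\in\F_p}\ \max_{e\in\F_p}\ \min_{z\in\Lambda(b,e)}g(z)\le2\avg g$.
\end{lemma}
\begin{proof}
A set containing lines of $t\le p$ different slopes has at least $tp-\binom t2\ge tp/2$ points. This proves the inequality for functions with values $0$ and $1$. For general $g$, apply it to the characteristic function of $\{z\mid g(z)>\theta\}$ and integrate over $\theta\ge0$.
\qed
\end{proof}

The next module has one route for each of many terminal pairs. A route must pass many events of certain pools, yet a sparse set of protected events can be avoided altogether. It is an explicit variant, with several pools, of the construction in~\cite{CK09}. As there and in~\cite{Hesse03}, convexity keeps a path on its route. For an integer $j\ge0$, let $A(j)\subseteq[q]$ be the set whose characteristic vector consists of the last $q$ binary digits of $j$.

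\begin{lemma}\label{lem:tracks}
Given $q,h\ge2$, one can construct in time polynomial in $2^q$ and $h$ a module $\mathcal H$ with $q$ pools and with states $\mathsf{src}_j$ and $\mathsf{snk}_j$, for $0\le j<J$, that has the following properties.
\begin{enumerate}
\item[(a)] Every path from $\mathsf{src}_j$ to $\mathsf{snk}_j$ contains at least $h$ events of every pool $\sigma\notin A(j)$.
\item[(b)] For every set $U$ of events of density $\xi$, there are an index $j$ with $|A(j)|\le4q\xi$ and a path from $\mathsf{src}_j$ to $\mathsf{snk}_j$ that avoids $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a prime $p\in[h,2h]$, and set $D=2^qp$, $T=2^{q+1}qp$, and $M=TD^2$. A \emph{type} is a pair $(A,b)$ with $A\subseteq[q]$ and $b\in\F_p$. We number the types by $0,\dots,D-1$. A \emph{site} is an element of $[T]\times\mathbb Z_M^2$. A \emph{track} is given by a type number $i$ and a vector $v\in\mathbb Z_M^2$. Its position at time $t$ is $v+t\cdot(i,i^2)$, and its $t$th site consists of $t$ and this position. Every site lies on exactly one track of each type. We number the $J=DM^2$ tracks so that the type of track $j$ has first component $A(j)$.

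For every site $y$, every $\sigma\in[q]$, and every $z\in\F_p^2$, we put an event $(y,\sigma,z)$ into pool $\sigma$. It labels one transition between two new states.

Consider a track $j$ of type $(A,b)$. Its \emph{tasks} are the pairs $(\sigma,e)\in([q]\setminus A)\times\F_p$, numbered $1,\dots,\kappa_j$, where $\kappa_j\le qp$. We add states $(j,t,\kappa)$ for $0\le t\le T$ and $0\le\kappa\le\kappa_j$, and the following free transitions for every $t\in[T]$.
\begin{itemize}
\item There is a transition from $(j,t-1,\kappa)$ to $(j,t,\kappa)$.
\item Let $y$ be the $t$th site of the track, let $(\sigma,e)$ be its task number $\kappa$, and let $z\in\Lambda(b,e)$. There is a transition from $(j,t-1,\kappa-1)$ to the source of the transition labeled $(y,\sigma,z)$, and one from its target to $(j,t,\kappa)$.
\end{itemize}
Finally, $\mathsf{src}_j=(j,0,0)$ and $\mathsf{snk}_j=(j,T,\kappa_j)$.

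To prove (a), consider a path from $\mathsf{src}_j$ to $\mathsf{snk}_j$. For each $t$, it visits exactly one state of the form $(j_t,t,\cdot)$, and $j_0=j_T=j$. Let $i_t$ be the type number of $j_t$, and let $i=i_0$. The tracks $j_{t-1}$ and $j_t$ have the same position at time $t$. Adding up the displacements gives
\[
\sum_{t=0}^{T-1}(i_t,i_t^2)\equiv T\cdot(i,i^2)\pmod M\,.
\]
All coordinates on both sides lie in $[0,M)$, so equality holds over the integers. It follows that $\sum_{t<T}(i_t-i)^2=0$, and hence $j_t=j$ for all $t$. An event serves at most one task of track $j$, so every event on the path increases the third coordinate by exactly one. The path therefore performs all tasks of the track, of which there are $p\ge h$ for each $\sigma\notin A(j)$.

To prove (b), for a site $y$ and a slope $b$, let $A_{y,b}$ be the set of all $\sigma$ such that $\{y\}\times\{\sigma\}\times\Lambda(b,e)\subseteq U$ for some $e$. Lemma~\ref{lem:lines}, applied to each pair $(y,\sigma)$, shows that the average of $|A_{y,b}|$ is at most $2q\xi$. Thus at least half of the $TM^2p$ pairs $(y,b)$ satisfy $|A_{y,b}|\le4q\xi$. Let each of these pairs vote for the track of type $(A_{y,b},b)$ through $y$. Some track $j$ receives at least $TM^2p/(2J)=qp$ votes, all from different sites, and $|A(j)|\le4q\xi$. At a voting site, every task of this track can be performed by an event outside $U$. We follow the track and perform its tasks at the first $\kappa_j$ voting sites.
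\qed
\end{proof}

The set $U$ may leave only very few usable indices $j$. A policy could then concentrate its remaining budget on the parts of the automaton attached to these indices. To prevent this, we hide $j$ in a pair of values, each of which can be chosen to be not much worse than average.

\begin{lemma}\label{lem:selector}
Given $q,h\ge2$, one can construct in time polynomial in $2^q$ and $h$ a module $\mathcal S$ with $q$ pools, entries $\mathsf{in}_\omega$, and exits $\mathsf{out}_\omega$, for $\omega\in\Omega$, where $|\Omega|\ge h$. There are sets $A(\omega,\omega')\subseteq[q]$, computed by a circuit of size polynomial in $q$ and $\log h$ that is constructed along with $\mathcal S$, with the following properties.
\begin{enumerate}
\item[(a)] Every path from $\mathsf{in}_\omega$ to $\mathsf{out}_{\omega'}$ contains at least $h$ events of every pool $\sigma\notin A(\omega,\omega')$.
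\item[(b)] For every set $U$ of events of density $\xi$ and all $g,g'\colon\Omega\to\mathbb R_{\ge0}$, there is a path from some $\mathsf{in}_\omega$ to some $\mathsf{out}_{\omega'}$ that avoids $U$ and satisfies
\[
|A(\omega,\omega')|\le16q\xi\,,\qquad g(\omega)\le8\avg g\,,\qquad g'(\omega')\le8\avg g'\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\mathcal H$ and $J$ from Lemma~\ref{lem:tracks}. Choose a new prime $p\in[J,2J]$, view the indices $j<J$ as elements of $\F_p$, and let $\Omega=\F_p\times\F_p^2$. For all $b,b'\in\F_p$, create a copy $\mathcal H_{b,b'}$ of $\mathcal H$ with its own events. Pool $\sigma$ of $\mathcal S$ is the union of the pools $\sigma$ of the copies. For every $j<J$, attach the terminals of $\mathcal H_{b,b'}$ by the free transitions
\[
\mathsf{in}_{(b,z)}\to\mathsf{src}_j\ \text{ for }z\in\Lambda(b',j)\,,
\qquad
\mathsf{snk}_j\to\mathsf{out}_{(b',z')}\ \text{ for }z'\in\Lambda(b,j)\,.
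\]
For $\omega=(b,z)$ and $\omega'=(b',z')$, let $A(\omega,\omega')=A(j)$ if some $j<J$ satisfies both $z\in\Lambda(b',j)$ and $z'\in\Lambda(b,j)$. Such a $j$ is unique. If there is none, let $A(\omega,\omega')=[q]$. This takes a few arithmetic operations on numbers of $O(q+\log h)$ bits. In the first case, a path from $\mathsf{in}_\omega$ to $\mathsf{out}_{\omega'}$ runs through $\mathcal H_{b,b'}$ from $\mathsf{src}_j$ to $\mathsf{snk}_j$, so (a) follows from Lemma~\ref{lem:tracks}(a). In the second case, (a) is vacuous.

For (b), choose $b$ and $b'$ independently and uniformly. Let $j$ be the index given by Lemma~\ref{lem:tracks}(b) for $\mathcal H_{b,b'}$. The expectation of $|A(j)|$ is at most $4q\xi$. Let $z$ minimize $g(b,\cdot)$ on $\Lambda(b',j)$, and let $z'$ minimize $g'(b',\cdot)$ on $\Lambda(b,j)$. For fixed $b$, Lemma~\ref{lem:lines} bounds the expectation of $g(b,z)$ over $b'$ by $2\avg g(b,\cdot)$, however $j$ depends on $b'$. Hence $g(b,z)$ has expectation at most $2\avg g$. Symmetrically, $g'(b',z')$ has expectation at most $2\avg g'$. Each of the three quantities exceeds four times its bound with probability at most $1/4$, so for some outcome none does.
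\qed
\end{proof}

A policy will encode an assignment $\x$ by protecting one pool in each of $m$ copies of $\mathcal S$. We use a standard concatenated code, cf.~\cite{TZ04}, and verify the parameters we need.

\begin{lemma}\label{lem:code}
Let $q\le k$ be a power of two. There is a polynomial-time computable map $E\colon\{0,1\}^k\to[q]^m$, with $m$ polynomial in $k$, that has the following property. Given $A_1,\dots,A_m\subseteq[q]$ with $\sum_i|A_i|\le mq/4$, one can list in polynomial time all $\x$ such that $E(\x)_i\in A_i$ for at least $m/2$ indices $i$.
\end{lemma}
\begin{proof}
Let $\F$ be the field whose size $M$ is the least power of two above $2^{14}kq$. Fix a map $\psi\colon\F\to[q]$ with preimages of equal size. Let $p_\x$ be the polynomial whose coefficients are the bits of $\x$. The positions of the code are the triples $(u,b,b')\in\F^3$, and $E(\x)_{u,b,b'}=\psi(b\,p_\x(u)+b')$. Define
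\[
g(u,v)=\Pr_{b,b'}\bigl[\psi(bv+b')\in A_{u,b,b'}\bigr]-\avg_{b,b'}\frac{|A_{u,b,b'}|}{q}
\quad\text{and}\quad
Z=\{(u,v)\mid g(u,v)\ge1/8\}\,.
\]
Fix $u$, and suppose that $(u,v)\in Z$ for exactly $t\ge1$ values $v$. The $t$ random symbols $\psi(bv+b')$ are uniform and pairwise independent, so the relative frequency of each $\sigma\in[q]$ among them has variance at most $1/(qt)$. Their empirical distribution thus has expected $\ell_1$-distance at most $\sqrt{q/t}$ from the uniform one. This expected distance bounds the average of $g(u,v)$ over the $t$ values. Hence $t\le64q$, and $|Z|\le64qM$.

If $\x$ is to be listed, then the average of $g(u,p_\x(u))$ over $u$ is at least $1/2-1/4$. Since $g\le1$, the graph of $p_\x$ contains at least $M/8>2\sqrt{k|Z|}$ points of $Z$. Polynomial reconstruction finds all such polynomials, and we test each of them.
\qed
\end{proof}

We can now construct two modules with a constant gap in the number of events they can share. From here on, $q$ is the power of two with $\log k\le q<2\log k$.

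\begin{lemma}\label{lem:base}
There are absolute constants $\beta_1\in(0,1)$, $K\ge2$, and $c_0\in\mathbb N$ with the following property. Given formula~\eqref{eq:qbf} and an integer $h$ with $k\le h\le2^k$, one can construct in time polynomial in $h$ two modules $\G_0$ and $\G_1$, each with one entry and one exit, over events $X\uplus Y$, and an integer $1\le L\le k^{c_0}$ such that:
\begin{enumerate}
\item[(a)] Each event of $Y$ labels exactly one transition of each module. Each event of $X$ labels exactly one transition of $\G_1$ and none of $\G_0$. Every crossing of either module contains exactly $L$ events of $Y$, and both modules have a crossing that avoids $X$.
\item[(b)] From $\x\in\{0,1\}^k$ one can compute, in time polynomial in $h$, a nonempty set $X_\x\subseteq X$ of density $1/q$. If $\forall\y\,\varphi(\x,\y)$ holds, then a crossing of $\G_1$ with fewer than $h$ events of $X_\x$ shares at most $(1-\beta_1)L$ events with any crossing of $\G_0$.
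\item[(c)] Let \eqref{eq:qbf} be false, let $U\subseteq X$ have density at most $1/64$, and let $g\colon Y\to\mathbb R_{\ge0}$. Then $\G_0$ and $\G_1$ have crossings that avoid $U$ and contain the same set $Y'$ of events of $Y$, where $\avg_{y\in Y'}g(y)\le K\avg g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\mathcal S$ and $\Omega$ from Lemma~\ref{lem:selector}, and $E$ and $m$ from Lemma~\ref{lem:code}. Note that $2^q<k^2$ and that the elements of $\Omega$ have $O(k)$ bits. A tuple $(\omega_1,\dots,\omega_{2m})\in\Omega^{2m}$ defines the sets $A_i=A(\omega_{2i-1},\omega_{2i})$. We call the tuple \emph{refuting} if $\sum_i|A_i|\le mq/4$ and, for every $\x$ with $E(\x)_i\in A_i$ for at least $m/2$ indices, there is a $\y$ that falsifies $\varphi(\x,\y)$. Refuting tuples always exist, because Lemma~\ref{lem:selector}(b) with $U=\emptyset$ gives a pair with $A(\omega,\omega')=\emptyset$.

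By Lemma~\ref{lem:code}, a refuting tuple has a certificate of some length $B_0=k^{O(1)}$, checkable by a circuit of size $k^{O(1)}$. It consists of the tuple and one $\y$ for each listed $\x$. Let $\enc\colon\Omega\to\{0,1\}^B$ be a code of relative distance $\beta$, repeated so that $B_0\le B\le k^{O(1)}$. Construct a circuit whose input consists of $2m$ \emph{blocks} of $B$ bits and a certificate. The circuit checks the certificate, and it checks that the blocks are the encodings of the entries of the certified tuple. The $N_1=2mB$ bits of the blocks form at least half of the input.

Apply the assignment tester to this circuit, and let $N_2$ be the number of constraints. Both $N_1$ and $N_2$ are bounded by a polynomial in $k$ that does not depend on $h$. Since the circuit is satisfiable, so is the list of constraints.

\smallskip\noindent\emph{Construction.}
Form a bipartite multigraph with the variables on the left, and the blocks and constraints on the right. Join each block to each of its bits by $2N_2$ parallel edges. Join each constraint to each of its two variables by $N_1$ parallel edges. There are $L=4N_1N_2$ edges. The set $Y$ consists of all pairs $(e,\omega)$ of an edge and an element of $\Omega$.

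Each edge $e$ has a map $\psi_e$ from $\Omega$ to the domain of its variable. If $e$ ends in a block, then $\psi_e(\omega)$ is the corresponding bit of $\enc(\omega)$. For each constraint, fix a map from $\Omega$ onto its satisfying pairs under which every pair has at least $|\Omega|/(2|\Gamma|^2)$ preimages. This is possible because $|\Omega|\ge k\ge|\Gamma|^2$. If $e$ ends in this constraint, then $\psi_e(\omega)$ is the corresponding component of the image of $\omega$.

For an edge $e$ and a value $a$, compose in parallel the transitions labeled $(e,\omega)$ with $\psi_e(\omega)=a$. For a variable and a value $a$ of it, compose these modules in series over the edges at the variable. Then compose in parallel over the values, and finally in series over the variables. The result is $\G_0$. A crossing of $\G_0$ thus consists of an assignment $\nu$ and, for every edge $e$ at a variable $v$, one event $(e,\omega)$ with $\psi_e(\omega)=\nu(v)$.

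For a right node $u$ and $\omega\in\Omega$, the \emph{chain} $(u,\omega)$ is a path labeled by the events $(e,\omega)$ for all edges $e$ at $u$. For each constraint, compose its chains in parallel. For each $i\in[m]$, take a copy $\mathcal S_i$ of $\mathcal S$ with new events. Connect a new entry to each $\mathsf{in}_\omega$ by the chain of block $2i-1$ and $\omega$, and connect each $\mathsf{out}_\omega$ to a new exit by the chain of block $2i$ and $\omega$. The series composition of all these modules is $\G_1$. A crossing of $\G_1$ chooses a value in $\Omega$ for every right node.

The set $X$ consists of the events of $\mathcal S_1,\dots,\mathcal S_m$, and $X_\x$ is the union over $i$ of pool $E(\x)_i$ of $\mathcal S_i$.

\smallskip\noindent\emph{Proof of (a).}
A satisfying assignment gives a crossing of $\G_0$. Lemma~\ref{lem:selector}(b), applied to the set of all events, gives a crossing of $\G_1$ that avoids $X$. The other statements hold by construction.

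\smallskip\noindent\emph{Proof of (b).}
Let $\beta_1=\beta^2/64$. Suppose that the two crossings use different events for fewer than $\beta_1L$ edges. Let $\nu$ be the assignment chosen in $\G_0$, and let $(\omega_1,\dots,\omega_{2m})$ be the values of the blocks chosen in $\G_1$.

By Lemma~\ref{lem:selector}(a), this tuple satisfies $E(\x)_i\in A_i$ for all $i$. As no $\y$ falsifies $\varphi(\x,\y)$, a refuting tuple satisfies this condition for fewer than $m/2$ indices. Our tuple therefore differs from every refuting tuple in at least a quarter of the entries, and the encodings differ in at least $\beta N_1/4$ bits.

A bit on which $\nu$ disagrees with the encoding of our tuple accounts for $2N_2$ edges with different events. Hence there are fewer than $2\beta_1N_1\le\beta N_1/8$ such bits. It follows that $\nu$ differs from every satisfying input of the circuit in at least $\beta N_1/8$ bits, which is at least a fraction $\beta/16$ of the input. So $\nu$ violates at least $\beta^2N_2/16=4\beta_1N_2$ constraints. The value chosen in $\G_1$ for a constraint represents a satisfying pair, so each violated constraint accounts for at least $N_1$ edges with different events. This gives $4\beta_1N_1N_2=\beta_1L$ such edges, a contradiction.

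\smallskip\noindent\emph{Proof of (c).}
Let $K=2|\Gamma|^2\ge8$. For a right node $u$, let $g_u(\omega)$ be the sum of $g$ over the chain $(u,\omega)$. Apply Lemma~\ref{lem:selector}(b) to each $\mathcal S_i$, with the functions $g_u$ of blocks $2i-1$ and $2i$. We obtain values $\omega_1,\dots,\omega_{2m}$ and connecting paths that avoid $U$, with $\sum_i|A_i|\le16qm/64=mq/4$. Since \eqref{eq:qbf} is false, the tuple is refuting. Its encoding therefore extends to an assignment $\nu$ that satisfies all constraints.

For each constraint $u$, let $\omega_u$ minimize $g_u$ among the preimages of the pair given by $\nu$. Every right node now satisfies $g_u(\omega_u)\le K\avg g_u$. Let $Y'$ consist of the events on the chosen chains. They lie on a crossing of $\G_1$ that avoids $U$, and on a crossing of $\G_0$ with the assignment $\nu$. Finally, $\sum_{y\in Y'}g(y)\le K\sum_u\avg g_u=KL\avg g$.
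\qed
\end{proof}

Substituting these modules into each other amplifies the gap and turns two parts into $f$ parts. We call an instance \emph{restricted} if it is solvable, its automaton is acyclic and deterministic with one initial and one secret state, and all events are protectable with cost and clearance one.

\begin{lemma}\label{lem:product}
For every $f\ge2$ and every rational $\epsilon\in(0,1)$, there is a constant $\zeta>0$ with the following property. From formula~\eqref{eq:qbf}, one can construct in polynomial time positive integers $W$ and $Z$ and a restricted instance of frequency $f$ with $n\ge k$ states and security level $\ell=\lceil(f-\epsilon)Z\rceil$ such that:
\begin{enumerate}
\item[(a)] From $\x\in\{0,1\}^k$ one can compute in polynomial time a policy $\Pol_\x$ of cost $W$. It is $1$-valid if $\forall\y\,\varphi(\x,\y)$ holds.
\item[(b)] If \eqref{eq:qbf} is false and $C(\Pol)\le\zeta W\log n$, then on some path from the initial state to the secret state, the occurrences of events of $\Pol$ consist of at most $Z$ events occurring $f$ times each and at most $\epsilon Z$ further occurrences.
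\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $r\ge1$ with $\binom f2(1-\beta_1)^r\le\epsilon$, and let $d=fr$. Distribute the \emph{depths} $0,\dots,d-1$ among the indices $i\in[f]$ so that each index \emph{owns} $r$ of them. Apply Lemma~\ref{lem:base} with $h=fk^{c_0d}$, which lies between $k$ and $2^k$ for large $k$. Let $R=|Y|$ and $Z=L^d$. Then $\ell\le fZ\le h$.

For $i\in[f]$ and a string $w\in Y^t$ with $t\le d$, we define a module $\B_i(w)$. If $t=d$, it is a single transition labeled by the event $w$. If $t<d$, we start with $\G_1$ if $i$ owns $t$, and with $\G_0$ otherwise. We replace the transition labeled $y\in Y$ by $\B_i(wy)$. We replace each transition labeled by an event of $X$ by a \emph{bundle} of $R^{d-t}$ parallel transitions with new events. Every depth has one owner, so it contributes $R^d|X|$ bundle events. Together with $Y^d$, this makes $N=R^d(1+d|X|)$ events.

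Compose in series the $f$ modules $\B_i(w)$ for the empty string $w$, followed by a path of $\ell$ free transitions. The entry is the initial state, and the exit is the secret state. Finally, replace every free transition by $N$ parallel transitions with new \emph{filler} events. All events are protectable, with cost and clearance one.

As $d$ is constant, the automaton has size polynomial in $k$. It contains a copy of $\mathcal S$, so $n\ge k$. An event of $Y^d$ labels $f$ transitions with different sources, and every other event labels one transition. The automaton is therefore deterministic and has frequency $f$. Because of the last $\ell$ steps, protecting all events is $1$-valid.

\smallskip\noindent\emph{Proof of (a).}
Let $\Pol_\x$ consist of $Y^d$ and of all bundles that replace events of $X_\x$. Since $|X|\ge q$, its cost satisfies
\begin{equation}\label{eq:budget}
W=R^d\bigl(1+d|X|/q\bigr)\le2N/q\,.
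\end{equation}
Assume $\forall\y\,\varphi(\x,\y)$, and let $\pi$ be a path from the initial state to the secret state. If $\pi$ contains $h$ protected bundle events, then its indicator clearance is at least $h\ge\ell$. Otherwise, Lemma~\ref{lem:base}(b) applies to every copy of $\G_1$ that $\pi$ crosses.

Fix $i\ne i'$, and let $s_t$ be the number of strings $w\in Y^t$ for which $\pi$ crosses both $\B_i(w)$ and $\B_{i'}(w)$. Then $s_0=1$ and $s_{t+1}\le Ls_t$. If $i$ owns $t$, we even have $s_{t+1}\le(1-\beta_1)Ls_t$. Thus $s_d\le(1-\beta_1)^rZ$. Each of the $f$ parts of $\pi$ contains exactly $Z$ events of $Y^d$, so the number of distinct ones is at least
\[
fZ-\binom f2(1-\beta_1)^rZ\ge(f-\epsilon)Z\,.
\]
Being an integer, this number is at least $\ell$.

\smallskip\noindent\emph{Proof of (b).}
Let $\eta=\epsilon/(128dfK^d)$. We have $\eta N\ge\eta qW/2$ by~\eqref{eq:budget}, and $q\ge\log k=\Omega(\log n)$. It thus suffices to consider a policy $\Pol$ with at most $\eta N$ events. Since $\eta<1$, every group of parallel filler transitions has an unprotected event, and we always use such an event.

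Call a crossing \emph{clean} if it contains no protected bundle or filler event. By Lemma~\ref{lem:base}(a) and induction, every $\B_i(w)$ has a clean crossing. For $w\in Y^t$, choose clean crossings of $\B_1(w),\dots,\B_f(w)$ that maximize the number of events common to all $f$ of them. Write this number as $(1-g(w))L^{d-t}$. Then $0\le g(w)\le1$, and $g(w)=0$ if $t=d$.

For $t<d$, let $U_w\subseteq X$ consist of the events whose bundle at $w$ is entirely protected, and let $\xi_w$ be its density. We claim that
\begin{equation}\label{eq:rec}
g(w)\le64\,\xi_w+K\avg_{y\in Y}g(wy)\,.
\end{equation}
This is trivial if $\xi_w>1/64$. Otherwise, apply Lemma~\ref{lem:base}(c) to $U_w$ and the function $y\mapsto g(wy)$. Follow the resulting crossing of $\G_1$ in the module of the owner of $t$, using an unprotected event in each bundle. Follow the crossing of $\G_0$ in the other modules. For each $y\in Y'$, use the crossings chosen for $wy$. This shows that $g(w)\le\avg_{y\in Y'}g(wy)$, which proves~\eqref{eq:rec}.

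The average of $\xi_w$ over $Y^t$ is at most $|\Pol|/(R^d|X|)\le2d\eta$. Hence the averages $g_t$ of $g$ over $Y^t$ satisfy $g_t\le128d\eta+Kg_{t+1}$ and $g_d=0$. Consequently, $g_0\le128d\eta K^d=\epsilon/f$. Concatenate the crossings chosen for the empty string and continue to the secret state. On this path, $(1-g_0)Z$ events of $Y^d$ occur $f$ times each, and there are $fg_0Z\le\epsilon Z$ further occurrences of events of $Y^d$. No other event on the path is protected.
\qed
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
For every $f\ge2$ and every $\rho\in(1/f,1]$, there is a constant $\zeta>0$ such that $(\rho,\zeta\log n)$-Gap-SPP is $\Sigma_2^P$-hard on restricted instances of frequency $f$. In particular, unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle computes $(\rho,o(\log n))$-solutions of these instances.
\end{theorem}
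\begin{proof}
Apply Lemma~\ref{lem:product} with an $\epsilon$ such that $1+\epsilon<\rho(f-\epsilon)$. If \eqref{eq:qbf} is true, then $\OPT\le W$. If it is false, then every policy of cost at most $\zeta W\log n$ leaves a path to the secret state of indicator clearance at most $(1+\epsilon)Z<\rho\ell$. For the second statement, pad the formula so that $n\ge k$ is large enough for the cost factor of the algorithm to be at most $\zeta\log n$.
\qed
\end{proof}

The same reduction strengthens the coNP-hardness of verifying a policy, proved in~\cite{MV25}. It also shows that, without an oracle, no cost factor suffices above the threshold once zero costs are allowed.

\begin{corollary}\label{cor:nooracle}
Let $f\ge2$ and $\rho\in(1/f,1]$. On restricted instances of frequency $f$, it is coNP-hard to distinguish a $1$-valid policy from a policy that is not $\rho$-valid. Moreover, unless $\mathrm P=\mathrm{NP}$, there is no function $\alpha$ for which $(\rho,\alpha)$-solutions of solvable uniform instances of frequency $f$ with costs in $\{0,1\}$ can be computed in polynomial time.
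\end{corollary}
\begin{proof}
Apply the reduction of Theorem~\ref{thm:main} to a formula $\varphi$ that does not depend on $\x$, and let $\Pol=\Pol_\x$ for $\x=0^k$. If $\varphi$ is a tautology, then $\Pol$ is $1$-valid. Otherwise it is not $\rho$-valid, since $\zeta\log n\ge1$ for large $k$.

For the second statement, give the events of $\Pol$ cost zero and make all other events unprotectable. Append a path of $\ell$ new protectable events of cost one, and move the secret to its end. The new instance is solvable. If $\varphi$ is a tautology, then $\OPT=0$. Otherwise every $\rho$-valid policy has positive cost.
\qed
\end{proof}

The framework of~\cite{MV25} allows other ways of counting as well. Let $\mu\colon\mathbb N\to\mathbb N$ be a fixed nondecreasing concave function with $\mu(0)=0<\mu(1)$. Replace $\ind_\Pol(\pi)$ by $\sum_{a\in\Pol}\gamma(a)\,\mu(|\pi|_a)$ in all definitions. For example, $\mu(j)=\min\{j,t\}$ counts each check at most $t$ times.

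\begin{corollary}\label{cor:rules}
Let $f\ge2$ and $\rho^*=\mu(f)/(f\mu(1))$. Under the counting rule $\mu$, a $(\rho^*,1)$-solution of a solvable instance of frequency $f$ is obtained by solving one instance of Parikh-SPP. For every $\rho\in(\rho^*,1]$, the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
By monotonicity, it suffices to consider simple paths. By concavity, $\rho^*\mu(1)j\le\mu(j)\le\mu(1)j$ for $0\le j\le f$. The first statement follows as in Proposition~\ref{prop:easy}, using the clearances $\mu(1)\gamma$.

For the second, apply Lemma~\ref{lem:product} with $\mu(f)+\epsilon\mu(1)<\rho\,\mu(1)(f-\epsilon)$, and multiply the level by $\mu(1)$. Every policy that was $1$-valid remains so, because $\mu(j)\ge\mu(1)$ for $j\ge1$. The path of Lemma~\ref{lem:product}(b) has clearance at most $(\mu(f)+\epsilon\mu(1))Z<\rho\,\mu(1)\ell$.
\qed
\end{proof}

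\section{Solving Relaxed Indicator-SPP via ILP}
We return to indicator counting and show that, for fixed $f$ and $\rho<1$, the factor $\log n$ in Theorem~\ref{thm:main} cannot be replaced by $\omega(\log^2n)$ unless the hierarchy collapses. Like the algorithm for Parikh-SPP in~\cite{MV25}, our algorithm alternates between proposing a policy and finding a path that violates it. To bound the number of rounds, we extract from each such path a statement about pairs of states.

Fix a solvable instance of frequency $f$ with largest level $\ell_{\max}\ge1$, and a rational $\epsilon\in(0,1)$. A \emph{demand} is a triple $(u,v,\theta)$, where $u,v\in Q$ and $\theta$ is a power of two with $1\le\theta\le2f\ell_{\max}$. A policy $\Pol$ \emph{meets} the demand if $\pkh_\Pol(\pi)\ge\theta$ for every path $\pi$ from $u$ to $v$. This can be checked in polynomial time, and it remains true if $\Pol$ grows. The set $F$ of all demands has polynomial size. Let
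\[
D=\lceil\log n\rceil\qquad\text{and}\qquad\tau=\frac{\epsilon}{15fD}\,.
\]

\begin{lemma}\label{lem:detour}
Let $U$ be a policy, and let $\pi$ be a simple path from an initial state to a secret state $s$ with $\ind_U(\pi)<(1-\epsilon)\ell(s)$. One can compute in polynomial time a probability distribution on the demands not met by $U$ under which every $1$-valid policy meets a random demand with probability at least $3\tau$.
\end{lemma}
\begin{proof}
Halve $\pi$ repeatedly to obtain a binary tree of subpaths. Its depth is at most $D$, and its leaves are single transitions. For a node $\pi'$, let $\lambda(\pi')=\pkh_U(\pi')$. By~\eqref{eq:sandwich}, $\lambda(\pi)\le f\ell(s)$.

The demand of a node $\pi'$ consists of its two endpoints and the least power of two $\theta\ge1$ with $\theta>\lambda(\pi')$. The subpath $\pi'$ shows that $U$ does not meet this demand. If a policy $\Pol$ does not meet it, then the endpoints of $\pi'$ are joined by a \emph{detour} whose Parikh clearance under $\Pol$ is at most $\theta-1\le2\lambda(\pi')$.

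Give the root the weight $\ell(s)$, and give each child of a node $\pi'$ the weight $2\lambda(\pi')$. Nodes of equal depth share no transition, so the total weight is at most $\ell(s)+4D\lambda(\pi)\le5fD\ell(s)$. Our distribution chooses a node proportionally to its weight and returns its demand. It remains to show that, for every $1$-valid $\Pol$, the nodes whose demands $\Pol$ meets have total weight $M\ge\epsilon\ell(s)$. We call these nodes \emph{met}.

If the root is met, we are done. Otherwise, we modify $\pi$ by the following recursion, which starts at the root and visits only nodes that are not met.
\begin{itemize}
\item If the node has a met child, replace the node by its detour. The Parikh clearance of the detour is at most the weight of that child.
\item If the node has two children and neither is met, process both.
\item If the node is a leaf whose event is in $U$, keep it.
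\item If the node is any other leaf, replace it by its detour, which has Parikh clearance zero.
\end{itemize}
The result is a path from the same initial state to $s$. The kept transitions contribute at most $\ind_U(\pi)$ to its indicator clearance under $\Pol$, and the detours contribute at most $M$. Since $\Pol$ is $1$-valid, $\ell(s)\le\ind_U(\pi)+M<(1-\epsilon)\ell(s)+M$.
\qed
\end{proof}

Algorithm~\ref{alg:main} maintains a vector $z\in\mathbb Q^F$ that estimates which demands an optimal policy meets. It covers the demands with large estimates greedily. If this fails or gives an insufficient policy, it corrects $z$ by a step of the relaxation method for linear inequalities~\cite{MS54}, also known as the perceptron rule.

\begin{algorithm}
\caption{Relaxed Indicator-SPP with an NP oracle}
\label{alg:main}
\begin{algorithmic}[1]
\Require A solvable instance of frequency $f$, a number $\epsilon$, and a budget $W$.
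\Ensure A $(1-\epsilon)$-valid policy, or \emph{failure}.
\State $z\gets0$
\For{$\lceil|F|/\tau^2\rceil+1$ rounds}
  \State $H\gets\{\phi\in F\mid z_\phi\ge2\tau\}$, keeping only the largest $\theta$ for each pair $(u,v)$
  \State $U\gets\emptyset$
  \While{$H\ne\emptyset$ and some $\Pol$ with $C(\Pol)\le W$ meets at least $\tau|H|$ demands of $H$}\label{line:cover}
    \State $U\gets U\cup\Pol$, and remove from $H$ the demands met by $\Pol$
  \EndWhile
  \If{$H\ne\emptyset$}
    \State $z\gets z-\tau w$, where $w$ is the uniform distribution on $H$\label{line:down}
  \ElsIf{some simple path $\pi$ shows that $U$ is not $(1-\epsilon)$-valid}\label{line:check}
    \State $z\gets z+\tau w$, where $w$ is the distribution of Lemma~\ref{lem:detour} for $U$ and $\pi$\label{line:up}
  \Else
    \State \Return $U$
  \EndIf
\EndFor
\State \Return \emph{failure}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
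There is a deterministic algorithm with an NP oracle that, given a solvable instance of frequency $f$ and a rational $\epsilon\in(0,1)$, computes a $\bigl(1-\epsilon,\,O(f\epsilon^{-1}\log^2n)\bigr)$-solution in time polynomial in the size of the input and $1/\epsilon$.
\end{theorem}
\begin{proof}
Lines~\ref{line:cover} and~\ref{line:check} of Algorithm~\ref{alg:main} are NP search problems. At the start of a round, $|H|\le n^2$, and each pass through the while-loop multiplies $|H|$ by at most $1-\tau$. Hence there are at most $1+2\tau^{-1}\ln n$ passes. The entries of $z$ are sums of polynomially many rationals of polynomial length, so the running time is polynomial. A returned policy is $(1-\epsilon)$-valid and costs at most $(1+2\tau^{-1}\ln n)W$.

We show that the algorithm does not fail if $W\ge\OPT$. Let $z^*\in\{0,1\}^F$ be the characteristic vector of the demands met by a cheapest $1$-valid policy. In line~\ref{line:down}, this policy does not satisfy the condition of the while-loop. Thus $\langle w,z^*\rangle<\tau$, whereas $\langle w,z\rangle\ge2\tau$. In line~\ref{line:up}, the policy $U$ meets every demand $\phi$ with $z_\phi\ge2\tau$. By Lemma~\ref{lem:detour}, $\langle w,z\rangle<2\tau$, whereas $\langle w,z^*\rangle\ge3\tau$. In both cases, the updated vector $z'$ satisfies
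\[
\|z'-z^*\|_2^2\le\|z-z^*\|_2^2-2\tau^2+\tau^2\|w\|_2^2\le\|z-z^*\|_2^2-\tau^2\,.
\]
Initially $\|z-z^*\|_2^2\le|F|$. There are therefore at most $|F|/\tau^2$ updates, and a policy is returned.

Finally, scale the costs to integers and run the algorithm with $W=0,1,2,4,\dots$ until it returns a policy. This happens for some $W\le2\cdot\OPT$.
\qed
\end{proof}

\section{Conclusion}
We determined which fraction of the security level in Indicator-SPP can be guaranteed by polynomially many ILP calls at a constant multiple of the optimal cost. If every protectable event labels at most $f$ transitions, for a fixed $f\ge2$, and the polynomial-time hierarchy does not collapse, this fraction is exactly $1/f$. In this worst-case sense, solving Parikh-SPP in place of Indicator-SPP cannot be improved upon.

For fixed $f$ and a fixed fraction strictly between $1/f$ and $1$, the best cost factor lies between $\Omega(\log n)$ and $O(\log^2n)$, and we leave its exact order open. The second logarithm in the upper bound comes from the depth of the tree in Lemma~\ref{lem:detour}. We have not implemented Algorithm~\ref{alg:main}, and its behavior on realistic systems remains to be examined.

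\end{document}
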